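\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\vskip 0.3cm\noindent{\bf #1:}}
\newcommand{\subhead}[1]{\vskip 0.3cm\noindent{\it #1:}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Large deviations of the top eigenvalue of deformed and averaged Cauchy random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bH$ be an $N\times N$ matrix from the orthogonal, unitary or symplectic Cauchy ensemble ($\beta=1,2,4$). We prove that the probability that $\bH$ lies below an arbitrary self-adjoint matrix $\bX$ is an elementary product over pairs of eigenvalues of $\bX$, up to a factor $e^{\pm3N}$. For $\beta=2$, one more explicit term gives it within a factor $16$, for all $N$ and $\bX$. This yields in closed form the left rate function, at speed $N^2$, of the top eigenvalue of $\bH+\bA$, for deterministic $\bA$ with a limiting spectral distribution and spectrum bounded above. We then compute the left rate function for the average of two independent Cauchy matrices. It differs from that of a single matrix, and it has a third order transition when the threshold crosses $-2$. In particular, the average is negative definite with probability $(16/27)^{\beta N^2/4+o(N^2)}$.
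\end{abstract}

The top eigenvalue $\lambda_{\max}$ of a large random matrix can be atypical in two ways. For the Gaussian ensembles, and for other invariant ensembles with a confining potential, both are well understood.
\begin{itemize}
\item {\bf Right tail:} one eigenvalue leaves the bulk, at an energy cost of order $N$ \cite{BDG,MV}.
\item {\bf Left tail:} a finite fraction of the eigenvalues has to move, at a cost of order $N^2$. The rate function is the energy of a Coulomb gas behind a hard wall \cite{BG,DM}; see \cite{WZ} for general potentials.
\end{itemize}
For a \emph{sum} of matrices the eigenvectors no longer integrate out, and the Coulomb gas is lost. The situation is then as follows.
\begin{enumerate}
\item[1)] The right tail can still be reached through spherical integrals of rank one. It is known for sums of randomly rotated matrices \cite{GM} and for full rank deformations of Gaussian matrices \cite{McK}; see also \cite{GHR} for polynomials in Gaussian matrices.
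\item[2)] At speed $N^2$ one has a large deviation principle for the spectral measure of a deformed Gaussian matrix \cite{GZ}, and large deviation estimates for sums of rotated matrices \cite{BGH}. The rates involve variational problems over paths of measures. We know of no closed formula for the left tail of an invariant ensemble with an arbitrary full rank deformation.
\end{enumerate}

We obtain such a formula for the Cauchy ensemble of real symmetric, complex Hermitian or quaternion self-dual matrices ($\beta=1,2,4$). Its density is
\begin{equation}\label{PH}
P(\bH)\propto\det(1+\bH^2)^{-\gamma},\qquad \gamma=1+b(N-1),\qquad b=\beta/2,
\end{equation}
where determinants and traces count each of the $N$ eigenvalues once. Majumdar, Schehr, Villamaina and Vivo \cite{MSVV} found that $\PP(\lambda_{\max}(\bH)\le w)\approx e^{-\beta N^2\psi(w)}$. Their rate function can be written
\begin{equation}\label{psi}
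\psi(w)=\frac14\ln\left[1+r(w)^2\right],\qquad r(x)=\sqrt{1+x^2}-x .
\end{equation}
Under the Cayley transform this probability is a gap probability of the circular ensemble, for which much finer asymptotics are available \cite{Widom,VV,gap}.

The eigenvalue density of (\ref{PH}) is the Cauchy law $1/[\pi(1+\lambda^2)]$. This law is stable under both classical and free convolution \cite{BV,Burda}. The average $\frac12(\bH_1+\bH_2)$ of two independent Cauchy matrices therefore has the same limiting density as $\bH$, and for $N=1$ it has the same distribution. \emph{Is the rate function $\psi$ stable too? If not, what replaces it?} To answer this we first replace the threshold $w$ by a matrix.

\head{Summary of new results} Throughout, $\beta\in\{1,2,4\}$. For a self-adjoint matrix $\bX$ of the same symmetry class, with eigenvalues $x_1,\dots,x_N$, let $F_N(\bX)=\PP(\bH\le\bX)$ be the probability that $\bX-\bH$ is positive semidefinite. Put $r_j=r(x_j)$ and
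\begin{equation}\label{Pi}
\Pi(\bX)=\prod_{j}(1+r_j^2)^{-1/2}\prod_{j<k}(1+r_jr_k)^{-\beta/2},\qquad m(\bX)=\sum_j\frac{r_j}{1+r_j}.
\end{equation}

\begin{theorem}\label{T1}
For all $N$ and all $\bX$,
\begin{equation}\label{bound}
e^{-3N}\,\Pi(\bX)\le F_N(\bX)\le e^{3N}\,\Pi(\bX),
\end{equation}
and $F_N\le\Pi$ if $\beta=1$ or $2$. For $\beta=2$, moreover,
\begin{equation}\label{bound2}
\frac1{16}\le\frac{F_N(\bX)}{\Pi(\bX)\,[1+m(\bX)^2]^{-1/8}}\le1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Let $\bA_N$ be deterministic self-adjoint matrices whose empirical spectral measures converge weakly to a probability measure $\mu$, with $\sup_N\lambda_{\max}(\bA_N)<\infty$. For every fixed $w\in\RR$, $\PP(\lambda_{\max}(\bH+\bA_N)\le w)=e^{-\beta N^2\psi_\mu(w)+o(N^2)}$, where
\begin{equation}\label{psimu}
\psi_\mu(w)=\frac14\iint\ln\left[1+r(w-a)\,r(w-a')\right]\mu(da)\,\mu(da').
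\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
Let $\bH_1,\bH_2$ be independent with density (\ref{PH}). For every fixed $w\in\RR$,
\[
\PP\left(\lambda_{\max}\left(\tfrac12(\bH_1+\bH_2)\right)\le w\right)=e^{-\beta N^2\bar\psi(w)+o(N^2)},
\]
where
\begin{equation}\label{psibar}
\bar\psi(w)=\begin{cases}
\dfrac14\ln\dfrac{(u^2+3)^2(u^4-2u^2+9)}{(u^2+1)^4}, & w=\dfrac{(u^2+3)^2(u^2-3)}{16u^3}\ge-2,\quad u\ge1,\\[3mm]
\dfrac14\ln(4|w|), & w\le-2 .
\end{cases}
\end{equation}
The third derivative of $\bar\psi$ jumps at $w=-2$: as $w\downarrow-2$,
\begin{equation}\label{third}
\bar\psi(w)=\frac14\ln(4|w|)+\frac{(w+2)^3}{288}+O\left((w+2)^4\right).
\end{equation}
\end{theorem}

The rate function is thus not stable. At $w=0$, where $u^2=3$, one has $\bar\psi=\frac14\ln\frac{27}{16}$, while $\psi=\frac14\ln2$. The ratio $\bar\psi/\psi$ tends to $1/2$ as $w\to\pm\infty$. The transition has no counterpart for a single matrix, since $\psi$ is analytic. As in the Gross--Witten model \cite{GW}, it occurs when a gap opens in a saddle point density.

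The first line of (\ref{psibar}) extends to unequal weights. Given $u,v\ge1$, define $p\in(0,1)$ and $w$ by
\begin{equation}\label{param}
p:(1-p):w=\frac{u^3}{1+u^2}:\frac{v^3}{1+v^2}:\left[\frac{(1+u^2)(1+v^2)}{8}-\frac32-\frac1{1+u^2}-\frac1{1+v^2}\right].
\end{equation}
For each $p$ this covers all sufficiently large $w$. We prove that at these points the rate function of $p\bH_1+(1-p)\bH_2$ equals
\begin{equation}\label{psip}
\frac14\ln\frac{\left[(3-uv)^2+(u+v)^2\right]\left[(3+uv)^2+(u-v)^2\right]}{(1+u^2)^2(1+v^2)^2}.
\end{equation}

The proofs have three steps. First, $F_N$ solves $N$ linear differential equations. They reflect the fact that (\ref{PH}) is Hua's Poisson kernel \cite{Hua}, and they are of the type found by Muirhead for hypergeometric functions of a matrix \cite{Muirhead}. Second, $\Pi$ nearly solves these equations, and a maximum principle controls the error. The double product is analogous to the large $N$ solution of the external field problem by Br\'ezin and Gross \cite{BrG}. Third, averaging $\Pi$ over a second Cauchy matrix gives a Coulomb gas with a modified interaction, which we solve with a cubic spectral curve.

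\head{Differential equations for $F_N$} Let $\mathbf E_a$ be an orthonormal basis of the self-adjoint matrices for the product $\re\tr(\bX\bY)$. For a scalar function $\varphi$ and a matrix-valued function $\Psi$, put
\[
\nabla\varphi=\sum_a\mathbf E_a\partial_a\varphi,\qquad \Div\Psi=\sum_a\mathbf E_a\partial_a\Psi .
\]
Suppose that $\bY(\bX)$ is self-adjoint and covariant under unitary conjugation. At a diagonal $\bX$ with distinct entries it is diagonal, with entries $y_j$ say. Its derivative along a basis element $\mathbf E$ in position $(j,k)$ is $\frac{y_j-y_k}{x_j-x_k}\mathbf E$. Hence $\Div\bY$ is diagonal, and
\begin{equation}\label{div}
(\Div\bY)_{jj}=\frac{\partial y_j}{\partial x_j}+b\sum_{k\ne j}\frac{y_j-y_k}{x_j-x_k}.
\end{equation}
It follows that for such fields
\begin{equation}\label{leib}
\Div(\bX\bY)=\bX\Div\bY+(1-b)\bY+b\tr\bY .
\end{equation}

\begin{lemma}\label{Lpde}
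$F_N$ is smooth and $\Div\left[(1+\bX^2)\nabla F_N\right]=0$.
\end{lemma}

\noindent{\it Proof.} Write $I[\Psi](\bX)=\int_{\bH\le\bX}\Psi(\bH)\,d\bH$. This is a convolution, so it commutes with derivatives. Every derivative of $P$ is $O(P)$, because resolvents at $\pm i$ are bounded. Thus $F_N=I[P]$ is smooth.

For any matrix $\mathbf B$, the vector field $\bY\mapsto\mathbf B\bY+\bY\mathbf B^*$ preserves the cone $\bY>0$ and has divergence $2\gamma\re\tr\mathbf B$. Therefore $\int_{\bY>0}(\bY\nabla\varphi+\gamma\varphi)\,d\bY=0$ for smooth compactly supported $\varphi$. Put $\bY=\bX-\bH$ and apply this to each real component of $\Psi$. The result is
\begin{equation}\label{cone}
\bX\,I[\Div\Psi]=I[\bH\Div\Psi+\gamma\Psi].
\end{equation}
A cutoff at $\|\bH\|\sim R$ produces an error $O(\int_{\|\bH\|>R}\|\Psi\|)$. So (\ref{cone}) holds whenever $\Psi$, $\Div\Psi$ and $\bH\Div\Psi$ are integrable.

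We have $(1+\bH^2)\nabla P=-2\gamma\bH P$. Let
\[
\Phi=\Div(\bH P)=\bH\nabla P+\gamma P=\gamma\left[2(1+\bH^2)^{-1}-1\right]P .
\]
Then $\nabla P+\bH\Phi=-\gamma\bH P$, so that
\begin{equation}\label{cancel}
\Div\nabla P+\Div(\bH\Phi)+\gamma\Phi=0 .
\end{equation}
The function $\Phi$ and its derivatives are $O(P)$. By (\ref{leib}) and (\ref{cancel}), so is $\bH\Div\Phi$. Equation (\ref{cone}) with $\Psi=P$ gives $\bX\nabla F_N=I[\Phi]$. With $\Psi=\Phi$, and with (\ref{leib}) used on both sides, it gives $\Div(\bX I[\Phi])=I[\Div(\bH\Phi)+\gamma\Phi]$. Hence $\Div[(1+\bX^2)\nabla F_N]$ is the image under $I$ of the left side of (\ref{cancel}). \qed

We now set $x_j=\sinh s_j$, so that $r_j=e^{-s_j}$, and write
\[
\partial_j=\frac{\partial}{\partial s_j},\quad c_j=\cosh s_j,\quad T_{jk}=\tanh\frac{s_j+s_k}2,\quad C_{jk}=\coth\frac{s_j-s_k}2,\quad \tau_j=T_{jj}+b\sum_{k\ne j}T_{jk}.
\]
Note that $c_j-c_k=T_{jk}(x_j-x_k)$ and $c_j+c_k=C_{jk}(x_j-x_k)$. By (\ref{div}), Lemma \ref{Lpde} says that $\mathcal L_jF_N=0$ for each $j$, where
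\begin{equation}\label{L}
\mathcal L_j=\partial_j^2+\tau_j\partial_j+b\sum_{k\ne j}\frac{c_k}{x_j-x_k}(\partial_j-\partial_k).
\end{equation}
The next identity is the reason for the product (\ref{Pi}).

\begin{lemma}\label{Lgauge}
For smooth $G$ one has $\mathcal L_j(\Pi G)=\Pi\,(\mathcal A_j+R_j)G$, where
\begin{align}
\mathcal A_j&=\partial_j^2+\gamma\partial_j+b\sum_{k\ne j}\frac{c_k}{x_j-x_k}(\partial_j-\partial_k),\label{A}\\
4R_j&=b(b-1)\sum_{k\ne j}(1-T_{jk}^2)-(1-T_{jj}^2).\label{R}
\end{align}
\end{lemma}

\noindent{\it Proof.} Since $2\partial_j\ln\Pi=\gamma-\tau_j$, the product rule gives (\ref{A}) and
\begin{equation}\label{R0}
4R_j=-2\partial_j\tau_j+\gamma^2-\tau_j^2-b\sum_{k\ne j}(C_{jk}-T_{jk})(\tau_j-\tau_k).
\end{equation}
The subtraction formula for $\tanh$ reads $C_{jk}(T_{jl}-T_{kl})=1-T_{jl}T_{kl}$, for every $l$. It implies
\begin{align*}
(C_{jk}-T_{jk})(T_{jj}-T_{kk})&=2(1-T_{jj}T_{jk}),\\
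(C_{jk}-T_{jk})(T_{jl}-T_{kl})&=1-T_{jk}T_{jl}+T_{kl}(T_{jk}-T_{jl}).
\end{align*}
The last term is antisymmetric in $k,l$. With $k$ and $l$ different from $j$, we obtain
\[
b\sum_{k}(C_{jk}-T_{jk})(\tau_j-\tau_k)=2b\sum_k(1-T_{jj}T_{jk})+b^2\sum_{k\ne l}(1-T_{jk}T_{jl}).
\]
These are exactly the cross terms of $\gamma^2-\tau_j^2$. Its remaining terms are $1-T_{jj}^2+b^2\sum_k(1-T_{jk}^2)$. Subtracting $2\partial_j\tau_j=2(1-T_{jj}^2)+b\sum_k(1-T_{jk}^2)$ gives (\ref{R}). \qed

\head{Left tail with a deterministic deformation} We need the boundary values of $F_N$. The $(N-1)\times(N-1)$ corner $\bH'$ of $\bH$ is again a Cauchy matrix \cite{Hua,Brouwer}. Indeed, if $(\mathbf h,h)$ is the last column and $\mathbf S=(1+\bH'^2)^{-1}$, then
\[
\det(1+\bH^2)=\det(1+\bH'^2)\left[(h-\mathbf h^*\bH'\mathbf S\mathbf h)^2+(1+\mathbf h^*\mathbf S\mathbf h)^2\right],
\]
and integration over $h$ and $\mathbf h$ lowers $\gamma$ by $b$. Therefore $F_N\to F_{N-1}(x_1,\dots,x_{N-1})$ as $x_N\to+\infty$. Also $F_N\le\PP(H_{jj}\le x_j)\to0$ as $x_j\to-\infty$. Being monotone and continuous in each variable, $F_N$ extends continuously to $[-\infty,\infty]^N$. The product $\Pi$ extends continuously by the same rules: a coordinate $+\infty$ is deleted, and a coordinate $-\infty$ gives zero.

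\subhead{Proof of (\ref{bound})} Let $G_N^-$ and $G_N^+$ be the infimum and supremum of $F_N/\Pi$. For $N=1$ and $r_1=\cot\vartheta$, this ratio is $2\vartheta/(\pi\sin\vartheta)\in[2/\pi,1]$. We proceed by induction. For $N\ge2$ it suffices, by symmetry, to work in the chamber $s_N\ge s_1,\dots,s_{N-1}$. Let $\phi(t)=1/(1+e^t)$ and, for $\kappa>0$,
\[
V=\kappa\Big[\phi(s_N)+b|b-1|\sum_{k<N}\phi(s_N+s_k)\Big],\qquad S=-\partial_NV>0 .
\]
Since $-\phi'(t)=\frac14[1-\tanh^2(t/2)]$ and $\phi''<-\phi'$, we have
\[
|R_N|\le S/\kappa,\qquad \partial_N^2V<S,\qquad(\partial_N-\partial_k)V<0\quad(k<N).
\]
Inside the chamber this gives $\mathcal A_NV<-(\gamma-1)S$, and therefore
\begin{equation}\label{barrier}
\frac{\mathcal L_N(\Pi e^{-V})}{\Pi e^{-V}}>R_N+(\gamma-1)S,\qquad
\frac{\mathcal L_N(\Pi e^{V})}{\Pi e^{V}}<R_N-(\gamma-1-S)S .
\end{equation}
We choose $\kappa$ as follows.
\begin{itemize}
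\item For the lower bound, take $\kappa=1/(\gamma-1)$. Then $\mathcal L_N(\Pi e^{-V})>0$ and $V\le|b-1|+1/(\gamma-1)\le5/2$.
\item For the upper bound with $\beta=1,2$, note that $R_N<0$. Then $\mathcal L_N(\Pi e^{V})<0$ for every small $\kappa$.
\item For the upper bound with $\beta=4$, take $\kappa=2/(\gamma-1)$. Here $\gamma\ge3$, so $S\le\kappa\gamma/4\le(\gamma-1)/2$. Then $\mathcal L_N(\Pi e^{V})<0$ and $V\le\kappa\gamma\le3$.
\end{itemize}
Let $E$ be either $G_{N-1}^-\Pi e^{-V}-F_N$ or $F_N-G_{N-1}^+\Pi e^{V}$. In both cases $\mathcal L_NE>0$ inside the chamber, and $E$ is continuous on its compact closure.

Suppose that $E$ has a positive maximum. There no coordinate is $-\infty$, since $E$ would vanish. Nor is $s_N=+\infty$, since $V=0$ and $E\le0$ on that face. Nor is $s_N=s_k$ for some $k<N$: the inward derivative $\partial_N-\partial_k$ would annihilate the symmetric functions $F_N$ and $\Pi$, leaving $(\partial_N-\partial_k)E>0$. The maximum is thus interior, and $\mathcal L_NE\le0$ there. This is a contradiction.

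Hence $E\le0$. We conclude that $G_N^-\ge e^{-5/2}G_{N-1}^-$ and $G_N^+\le e^3G_{N-1}^+$. For $\beta=1,2$, letting $\kappa\to0$ gives $G_N^+\le G_{N-1}^+\le1$. \qed

\subhead{Proof of (\ref{bound2})} Now $b=1$, $\gamma=N$ and $R_j=-1/(4c_j^2)$. We use symmetric comparison functions, to which a coordinate $+\infty$ does not contribute. Such coordinates can then be deleted at a maximum point. At a finite maximum of a smooth symmetric function $E$ one has $\mathcal L_jE\le0$ for all $j$. This remains true if $s_j=s_k$, because the corresponding term of (\ref{L}) extends continuously as $\frac12(\partial_j-\partial_k)^2E$.

Define
\[
M=\sum_k\Big(1-\frac{c_k}{x_k-i}\Big)=\sum_k\frac{2r_k}{r_k+i},\qquad q=|M|^2 .
\]
The terms of $M$ lie in one quadrant, which gives $2m^2\le q\le8m^2$. We have $\partial_jM=i/(x_j-i)$, and substitution in (\ref{A}) gives $\mathcal A_jM=iM/(x_j-i)$. Consequently
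\[
\mathcal A_jq=\frac{2(1-q)}{c_j^2},\qquad(\partial_jq)^2\le\frac{4q}{c_j^2}.
\]
For $G=(1+q/2)^{-1/8}$ it follows that
\[
\frac{4c_j^2}{G}(\mathcal A_j+R_j)G\le-\frac{3}{q+2}+\frac{9q}{4(q+2)^2}<0 .
\]
The difference $F_N-\Pi G$ vanishes when all coordinates are $+\infty$ or one is $-\infty$. It therefore has no positive maximum. This proves the upper bound in (\ref{bound2}).

For the lower bound, put $n_j=r_j/(1+r_j)$. From $\sum_j\mathcal A_j=\sum_j(\partial_j^2+N\partial_j)+\sum_{j<k}C_{jk}(\partial_j-\partial_k)$ one finds
\[
\sum_j\mathcal A_jm=-2\sum_jn_j^2(1-n_j)-2\sum_{j<k}n_jn_k(2-n_j-n_k).
\]
Since $|R_j|=r_j^2/(1+r_j^2)^2<4n_j^2(1-n_j)$, we get $\sum_j(\mathcal A_j+R_j)e^{-2m}>0$. The maximum principle gives $F_N\ge\Pi e^{-2m}$. In particular $F_N\ge e^{-\sqrt6}\,\Pi$ where $q\le3$.

Where $q\ge3$, take $G=e^{-\sqrt6}(q-2)^{-1/8}$. It satisfies $4c_j^2(\mathcal A_j+R_j)G\ge G/(q-2)>0$, and $\Pi G\le F_N$ on $q=3$. Hence $\Pi G\le F_N$ on the whole set $q\ge3$. Finally $e^{-\sqrt6}\,8^{-1/8}>1/16$. This completes the proof of Theorem \ref{T1}. \qed

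Theorem \ref{T2} follows by taking $\bX=w-\bA_N$ in (\ref{bound}). The $r_j$ are then bounded, so
\[
-\frac{\ln F_N}{\beta N^2}=\frac1{4N^2}\sum_{j,k}\ln(1+r_jr_k)+O(1/N).
\]
The kernel in (\ref{psimu}) is bounded and continuous when $a,a'$ are bounded above, so the sum converges to $\psi_\mu(w)$.

\head{Left tail for two Cauchy matrices} Conditioning on $\bH_2$ gives
\[
\PP\left(\lambda_{\max}(p\bH_1+(1-p)\bH_2)\le w\right)=\langle F_N(\bX)\rangle,\qquad \bX=\frac{w-(1-p)\bH_2}{p}.
\]
Put
\[
z=\frac{w+i(1-p)}p,\qquad\rho_z(x)=\frac{\im z}{\pi|x-z|^2},\qquad d(x,y)=\frac{2\im z\,|x-y|}{|x-z||y-z|}.
\]
Here $d$ is the chordal distance after a Cayley map to the unit circle. The eigenvalues of $\bX$ have density $Z_N^{-1}\prod_{j<k}d(x_j,x_k)^\beta\prod_j\rho_z(x_j)$, where $Z_N=\Gamma(1+bN)/\Gamma(1+b)^N$ is the normalization of the circular ensemble \cite{Forrester}. Since (\ref{bound}) is uniform in $\bX$,
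\begin{equation}\label{gas}
\langle F_N(\bX)\rangle=e^{O(N\ln N)}\int\exp\Big[-\beta\sum_{j\ne k}\mathcal K(x_j,x_k)\Big]\prod_j\frac{\rho_z(x_j)\,dx_j}{\sqrt{1+r_j^2}},
\end{equation}
with $\mathcal K(x,y)=-\frac12\ln d(x,y)+\frac14\ln[1+r(x)r(y)]$. Let $g(x)=1/r(x)$, so that $x=\frac12(g-1/g)$. Then $2(x-y)=[g(x)-g(y)][1+r(x)r(y)]$, and
\begin{equation}\label{K}
\mathcal K(x,y)=-\frac14\ln|x-y|-\frac14\ln\frac{|g(x)-g(y)|}2+\frac12\ln\frac{|x-z||y-z|}{2\im z}.
\end{equation}
The action of a probability measure $\nu$ on $\RR$ is $\mathcal S[\nu]=\iint\mathcal K\,d\nu\,d\nu$. The next lemma follows the standard arguments of \cite{BG,Hardy}.

\begin{lemma}\label{Llap}
Let $\nu$ be a probability measure whose support is bounded below and whose density is bounded and $O(x^{-3/2})$. Suppose that $\int\mathcal K(x,y)\,\nu(dy)\ge s^\star$ for all real $x$, with equality on the support. Then $\langle F_N(\bX)\rangle=e^{-\beta N^2s^\star+o(N^2)}$.
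\end{lemma}

\noindent{\it Proof.} We first show that $\nu$ minimizes $\mathcal S$. Let $d'$ be the chordal distance $2|g(x)-g(y)|/\sqrt{(1+g(x)^2)(1+g(y)^2)}$. Then
\[
\mathcal K(x,y)=-\tfrac14\ln d-\tfrac14\ln d'+a(x)+a(y),\qquad a(x)=\frac18\ln\frac{2|x-z|^2}{\im z\,[1+g(x)^2]} .
\]
Each term is bounded below, so each is integrable against $\nu'\otimes\nu'$ if $\mathcal S[\nu']<\infty$. The difference of two probability measures of finite logarithmic energy on a circle has nonnegative energy \cite[Lemma I.1.8]{ST}. Hence $\iint\mathcal K\,d(\nu'-\nu)^{\otimes2}\ge0$, and
\[
\mathcal S[\nu']\ge2\iint\mathcal K\,d\nu\,d\nu'-\mathcal S[\nu]\ge s^\star=\mathcal S[\nu].
\]

The kernel extends to a continuous map from $[-\infty,\infty]^2$ to $(-\infty,+\infty]$, infinite on the diagonal. Let $s_\Lambda$ be the minimum of the action with kernel $\min(\mathcal K,\Lambda)$, over probability measures on $[-\infty,\infty]$. Measures of finite action have no atoms at $\pm\infty$. So weak compactness and monotone convergence give $s_\Lambda\uparrow s^\star$. The inequality $\sum_{j\ne k}\mathcal K(x_j,x_k)\ge N^2s_\Lambda-N\Lambda$ now bounds (\ref{gas}) from above.

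For the lower bound, apply Jensen's inequality with respect to $\nu^{\otimes N}$. The integral in (\ref{gas}) is at least
\[
\exp\Big[-\beta N(N-1)s^\star-N\int\ln\Big(\frac{\sqrt{1+r^2}}{\rho_z}\frac{d\nu}{dx}\Big)d\nu\Big],
\]
and the last integral is finite by the assumptions on $\nu$. \qed

\subhead{The saddle point from a cubic curve} The interaction (\ref{K}) is that of a biorthogonal ensemble, or of an $O(n)$ model with $n=-1$. Equilibrium problems of this kind are solved by gluing sheets, as in \cite{Kostov,CW}. The following lemma lists what has to be verified. We write $\Cp$ for the upper half-plane.

\begin{lemma}\label{Lcurve}
Let $x$ and $f^2$ be real meromorphic functions on a compact real algebraic curve. Assume the following.
\begin{enumerate}
\item[(i)] The function $x$ has degree three, with a double pole $P_1$ and a simple pole $P_2$. Its only non-real critical values are $\pm i$, and they are simple. It increases from $-\infty$ to $+\infty$, without critical points, along a real arc $\Gamma$ from $P_1$ to $P_2$.
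\item[(ii)] The function $f^2$ has double zeros at $Q$ and $\bar Q$, where $x(Q)=z$. It satisfies $f^2\sim x^2$ at $P_1$, and has no other zeros or poles.
\item[(iii)] For real $x$, consider the two points above $x$ that are not on $\Gamma$. Let $\Sigma$ be the closure of the set where they are non-real. Let $\eta_0,\eta_1$ be the values of $\eta=dx/d\ln f$ at these points, and put $\Delta=(1/\eta_0-1/\eta_1)^2$. Then, up to a real analytic factor without zeros, either
\begin{align*}
&\Sigma=[x_0,\infty), &&\Delta\propto x-x_0,\qquad\text{or}\\
&\Sigma=[x_0,x_1]\cup[x_2,\infty), &&\Delta\propto(x-x_0)(x-x_1)(x-x_2)(x-x_*)^2,
\end{align*}
with $x_0<x_1<x_2$ and $x_*$ real.
\end{enumerate}
Then Lemma \ref{Llap} applies to a measure supported on $\Sigma$, with
\begin{equation}\label{sstar}
s^\star=\frac12\ln\left|\frac{dx}{df}(Q)\right| .
\end{equation}
\end{lemma}

\noindent{\it Proof.} The covering has one simple branch point over $\Cp$. The preimage of $\Cp$ therefore has two components, of degrees one and two. Parametrize the first by $p_0(x)$, $x\in\Cp$. The map $g\mapsto\frac12(g-1/g)$ is a double covering of $\Cp$ by $\Cp$, branched at $i$. So the second component is parametrized by $p_1(g)$, $g\in\Cp$, up to the choice $g\to-1/g$. Both maps extend continuously to $\RR\cup\{\infty\}$.

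The three points above a real $x$ are $p_0(x)$, $p_1(g(x))$ and $p_1(-1/g(x))$. One of these three paths is $\Gamma$. It is not the first, whose two ends coincide. We may thus choose $g$ so that $\Gamma=p_1((-\infty,0))$. Then $p_1(0)=P_2$ and $p_0(\infty)=p_1(\infty)=P_1$.

By (ii) there are holomorphic square roots $f_0(x)=f(p_0(x))$ and $f_1(g)=f(p_1(g))$, with $f_0\sim-x$ and $f_1\sim-g/2$ at infinity. They are continuous and without zeros on $\RR$. Since $f^2$ is real at real points, $f_0>0$ for $x\le x_0$ and $f_1>0$ for $g\le g(x_0)$. Define on and just above the real axis
\[
\ell(x)=\ln\frac{f_0(x)}{f_1(g(x))},\qquad\ell(x_0)=0 .
\]
Then $\ell'^2=\Delta$. Off $\Sigma$ the derivative $\ell'$ is real. On $\Sigma$ the two points are conjugate, so $\re\ell=0$. In the second case of (iii), Rolle's theorem places $x_*$ in $(x_1,x_2)$.

As $x\to-\infty$ we have $\ell\to+\infty$, so $\ell'<0$ on $(-\infty,x_0)$. Passing from left to right above a simple zero of $\Delta$ multiplies the phase of $\ell'$ by $-i$. A double zero multiplies it by $-1$. The successive phases are thus $-1,i$ in the first case, and $-1,i,1,-1,i$ in the second. It follows that $\re\ell\ge0$ on $\RR$ and that $\im\ell$ increases on $\Sigma$.

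The arguments of $f_0(x)$ and $f_1(g(x))$ are locally constant off $\Sigma$ and vary oppositely on $\Sigma$. Hence $\arg f_0=-\arg f_1=\frac12\im\ell$. By the argument principle, the increase of $\arg f_0$ along $\RR$ is $\pi$ if $f_0$ has a zero in $\Cp$, and $-\pi$ otherwise. So $Q=p_0(z)$, the function $f_1$ has no zero, and
\[
\nu(dx)=\frac1{2\pi}\im\ell'(x)\,dx
\]
is a probability measure on $\Sigma$. Its density is continuous, and it is $O(x^{-3/2})$ because $\ell$ is a power series in $x^{-1/2}$ near $+\infty$.

We claim that, in $\Cp$,
\begin{equation}\label{rep}
\ln\frac{(x-z)(x-\bar z)}{f_0(x)}=\int\ln(y-x)\,\nu(dy),\qquad\ln f_1(g)=\int\ln\frac{g(y)-g}{2}\,\nu(dy).
\end{equation}
In each identity the two sides are holomorphic, with bounded imaginary parts that agree on $\RR$. Their difference is therefore constant, and it tends to zero along the imaginary axis. Inserting (\ref{rep}) in (\ref{K}) gives
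\[
\int\mathcal K(x,y)\,\nu(dy)=\tfrac14\re\ell(x)-\tfrac12\ln|f_0'(z)| .
\]
This is the hypothesis of Lemma \ref{Llap}, with the constant (\ref{sstar}). \qed

\subhead{The one-cut phase} Let $u,v\ge1$, not both equal to $1$. Put $\alpha=1/(1+u^2)$, $\alpha'=1/(1+v^2)$ and $K=1/(8\alpha^2u^3)$. On the sphere with coordinate $\xi$, take
\begin{equation}\label{curve1}
x=-K\Big[\xi^2+(8\alpha-2)\xi+4\alpha+8\alpha^2+\frac{8\alpha}\xi\Big],\qquad f=K\left[(\xi-1)^2+v^2\right].
\end{equation}
Here $P_1=\infty$, $P_2=0$ and
\[
\frac{dx}{d\xi}=-\frac{2K}{\xi^2}(\xi-1)(\xi^2+4\alpha\xi+4\alpha).
\]
The non-real critical points are $\xi=-2\alpha\pm2i\alpha u$. There the bracket defining $x$ reduces to $4(\alpha-1)(\xi+2\alpha)$, so that $x=\pm i$. The arc $\Gamma$ is the negative axis. The positive axis covers $(-\infty,x_0]$ twice, with $x_0=x(1)$. Thus (i) holds and $\Sigma=[x_0,\infty)$.

Condition (ii) holds with $Q=1-iv$, and
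\[
x(Q)=\frac1{\alpha u^3}\Big[\frac1{8\alpha\alpha'}-\frac32-\alpha-\alpha'+i\alpha'v^3\Big].
\]
The equation $x(Q)=z$ is exactly (\ref{param}).

For (iii), we have $\eta=-K\xi^{-2}(\xi^2+4\alpha\xi+4\alpha)(\xi^2-2\xi+1/\alpha')$. It is finite and nonzero above every real $x$. Write the point of $\Gamma$ as $\xi_2=-4\alpha t$, with $t>0$. The other two points satisfy $\xi_0\xi_1=2/t$ and $\xi_0+\xi_1=2-8\alpha+4\alpha t$. This gives
\[
\frac{\eta_0-\eta_1}{\xi_0-\xi_1}=\frac{2K\alpha}{\alpha'}\left[2\alpha t^3+(1-4\alpha)t^2+(1-4\alpha')t+2\alpha'\right].
\]
The bracket is affine in $(\alpha,\alpha')\in[0,\frac12]^2$. At the four corners it equals
\[
t^2+t,\qquad t(t^2-t+1),\qquad t^2-t+1,\qquad(t+1)(t-1)^2 .
\]
It is therefore positive, since the last corner $u=v=1$ is excluded. The only zero of $(\xi_0-\xi_1)^2$ is a simple one at $x_0$, so (iii) holds.

Finally $dx/df=-(\xi^2+4\alpha\xi+4\alpha)/\xi^2$. Evaluating (\ref{sstar}) at $\xi=1-iv$ gives (\ref{psip}). For $u=v$ we have $p=\frac12$, and (\ref{param}), (\ref{psip}) become the first line of (\ref{psibar}). Since
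\begin{equation}\label{dw}
\frac{dw}{du}=\frac{3(u^2+3)(u^4-2u^2+9)}{16u^4}>0,
\end{equation}
the range $u>1$ corresponds to $w>-2$.

\subhead{The two-cut phase} Let $p=\frac12$ and $w=-W$ with $W>2$, so that $z=i-2W$. We use the elliptic curve and the functions
\begin{equation}\label{curve2}
L^2=W\Big(W-\xi-\frac1\xi\Big),\qquad x=\xi+L-W,\qquad f^2=-\frac{\xi(L+W)^2}{W}.
\end{equation}
The function $x$ has a double pole $P_1$ at $\xi=\infty$ and a simple pole $P_2$ at $\xi=0$. We have $f^2\sim x^2$ at $P_1$ and $f^2=1$ at $P_2$. Thus (ii) holds with $Q=(\xi,L)=(i,-W)$.

Away from the poles, the real points form three pieces.
\begin{itemize}
\item On the arc $\Gamma=\{\xi<0,\ L>0\}$, $x$ runs from $-\infty$ at $P_1$ to $+\infty$ at $P_2$.
\item On the arc $\{\xi<0,\ L<0\}$, $x$ tends to $-\infty$ at both ends and has a maximum $x_0$.
\item On the oval $\{\xi>0\}$, $x$ has a minimum $x_1$ and a maximum $x_2$.
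\end{itemize}
The relation $2L\,dL=-W(1-\xi^{-2})\,d\xi$ shows that $dx=0$ also at $(\pm i,W)$, where $x=\pm i$. Together with $P_1$, this makes six ramification points. By the Riemann--Hurwitz formula they are all simple and there are no others. Hence (i) holds. Since $x$ has degree three, $x_0<x_1$, and $\Sigma=[x_0,x_1]\cup[x_2,\infty)$.

Next, $\xi+1/\xi=(W^2-L^2)/W$ gives
\[
\Big(\xi+\frac1\xi\Big)d\ln f=\frac{1+\xi^{-2}}2\,d\xi+\frac{W-L}W\,dL=d\xi+dL=dx .
\]
So $\eta=\xi+1/\xi$, which is finite and nonzero above every real $x$. The three values of $\xi$ above $x$ solve $\xi(x+W-\xi)^2+W(\xi^2-W\xi+1)=0$, and their product is $-W$. If $\xi_2$ is the value on $\Gamma$, then
\[
\eta_0-\eta_1=(\xi_0-\xi_1)\Big(1+\frac{\xi_2}W\Big).
\]
The pair $(x,\xi)$ determines the point, and $\xi$ is a local coordinate at the finite critical points. So $(\xi_0-\xi_1)^2$ vanishes only at $x_0,x_1,x_2$, and to first order. The map $x\mapsto\xi_2$ is a diffeomorphism onto $(-\infty,0)$, so $1+\xi_2/W$ has exactly one zero, which is simple. This proves (iii).

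At $Q$ we have $dL=d\xi$. Hence $dx=2\,d\xi$ and $|df|=W^{-1/2}|d\xi|$. Formula (\ref{sstar}) gives $s^\star=\frac14\ln(4W)$, which is the second line of (\ref{psibar}).

\subhead{The transition} Both lines of (\ref{psibar}) tend to $\frac14\ln8$ at $w=-2$. The probability is monotone in $w$, so the result holds at $w=-2$ as well. For $w>-2$, differentiation with the help of (\ref{dw}) gives
\[
4w\,\bar\psi'(w)=\frac{64u^2(3-u^2)}{(1+u^2)(u^4-2u^2+9)^2}.
\]
With $u^2=1+\epsilon$, the right side is $1-\frac34\epsilon^2+O(\epsilon^3)$, while $w+2=3\epsilon+O(\epsilon^2)$. Therefore $\bar\psi'(w)-1/(4w)=(w+2)^2/96+O((w+2)^3)$. Integration gives (\ref{third}) and completes the proof of Theorem \ref{T3}. \qed

\head{Checks} The following observations are not used in the proofs. For $\bX=w$, Theorem \ref{T1} returns the rate function (\ref{psi}) of \cite{MSVV}. For $\beta=2$ it also returns the prefactor $N^{-1/4}$ in Widom's formula for the gap probability of an arc \cite{Widom}. Our derivation treats the two Cauchy matrices differently, since $\bH_1$ is integrated out by Theorem \ref{T1} and $\bH_2$ by the Coulomb gas. Nevertheless (\ref{param}) and (\ref{psip}) are symmetric under $(p,u)\leftrightarrow(1-p,v)$, as they must be.

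\vskip 0.3cm
To conclude, the left tail of the Cauchy ensemble remains explicit when the wall is replaced by an arbitrary matrix. The square $r(w)^2$ in (\ref{psi}) becomes a product $r(x_j)r(x_k)$, and the logarithm is averaged over pairs of eigenvalues. Averaging two Cauchy matrices preserves the limiting density, but it changes the rate function and creates a third order transition. We have not treated unequal weights outside the range (\ref{param}), nor averages of three or more matrices. The latter would seem to require an analogue of Theorem \ref{T1} for $\PP(\bH_1+\bH_2\le\bX)$.

\end{document}
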